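# Kernel Bayesian Inference with Arbitrary Priors: When Thresholding Is Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Zhu and Ren proved that kernel Bayesian inference remains consistent after its negative weights are set to zero, provided the latent space is finite. Later extensions require the prior to have a density with respect to the sampling distribution. We treat all priors on a compact metric space and give a necessary and sufficient condition: the Lebesgue function of the ridge smoother must converge boundedly to one. Every compact metric space carries a kernel with this property, so the finiteness assumption can be removed. The usual kernels behave differently. The Gaussian kernel fails in every dimension, Matérn kernels succeed exactly when their Sobolev order is at most one, and a stationary kernel on the $d$-torus that works for all slowly decreasing regularization schedules exists if and only if $d\le2$. Finally, we show that thresholding inside the ridge equation is consistent for every universal kernel, simultaneously over all priors.

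## 1 Introduction

Kernel embeddings represent distributions by weighted samples in a reproducing kernel Hilbert space (RKHS). Kernel Bayes' rule [1] uses them to update a prior when the likelihood is known only through examples. Its weights can be negative. Following a device used for kernel POMDPs [2], Song, Zhu and Ren [3] replace the weights by their positive parts and obtain the posterior embedding by vector-valued regression. Their main results, Theorems 3 and 5, prove consistency when the latent space is finite. They leave open how far this assumption can be weakened.

Xu, Chen, Doucet and Gretton [4] identified the thresholded weights with a truncated density ratio estimator. They proved rates on general spaces when the ratio of the prior to the sampling distribution lies in the RKHS and satisfies a source condition. Recent work on distribution shift treats unbounded ratios [5] and ratios estimated from unlabeled data [6]. All of these analyses need a ratio to exist. On a finite space it always does. On a continuous space this requirement excludes particle priors, spike-and-slab priors and priors on submanifolds. Kanagawa et al. [7] caution against truncating weights in filtering, but we know of no characterization of when truncation is valid.

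We provide one. On the theoretical side, we find the exact condition under which the estimator of [3] is consistent for every prior (Theorem 1), and show that it can be met on every compact metric space (Theorem 2). We then determine when stationary kernels meet it (Theorems 3 and 4). When it fails, the estimated posterior can converge along a subsequence to the posterior of a different prior. On the algorithmic side, we show that moving the threshold inside the ridge equation removes the condition (Theorem 5). For Matérn kernels of low smoothness this also gives the minimax rate for the joint embedding (Theorem 6).

The likelihood is only assumed to be weakly continuous, except in Theorem 6. None of the results uses a density ratio or smoothness of the posterior.

## 2 Preliminaries

### 2.1 Kernel embeddings

Let $\mathcal X,\mathcal Y$ be compact metric spaces. Let $k_{\mathcal X},k_{\mathcal Y}$ be continuous kernels bounded by one, with RKHSs $\mathcal H_{\mathcal X},\mathcal H_{\mathcal Y}$ and feature maps $\phi,\psi$. Throughout, $k_{\mathcal Y}$ is *universal*, meaning that $\mathcal H_{\mathcal Y}$ is dense in $C(\mathcal Y)$.

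We observe an i.i.d. sample $(x_i,y_i)_{i\le n}$ from $P(dy)\,p(dx\mid y)$, where $P$ has full support. The likelihood is assumed to be *Feller*: for every $F\in C(\mathcal X\times\mathcal Y)$, the function
$$\bar F(y)=\int F(x,y)\,p(dx\mid y)$$
is continuous. A prior is any Borel probability measure $\pi$ on $\mathcal Y$. We write $\pi_Y=\int\psi\,d\pi$ for its embedding, $p^\pi=\pi(dy)\,p(dx\mid y)$ for the joint law, and $\mu^\pi(x)=\mathbb E_{p^\pi}[\psi(Y)\mid X=x]$ for the posterior embedding. The norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $P$.

We metrize weak convergence of finite positive measures by $\varrho(\nu,\nu')=\sum_j2^{-j}\min(1,|\int F_j\,d(\nu-\nu')|)$, where $(F_j)$ is dense in $C(\mathcal X\times\mathcal Y)$. Weak convergence implies norm convergence of embeddings for every continuous kernel. This applies in particular to the *joint embedding* $b_\nu=\int\phi(x)\otimes\psi(y)\,d\nu$.

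### 2.2 Kernel Bayesian inference as regression

Let $C=\int\psi\otimes\psi\,dP$, and let $\widehat C$ be its empirical version. Given an estimate $\widehat\pi_Y$, the weights and the thresholded measure of [3] are
$$\beta_i=\tfrac1n\big\langle\psi(y_i),(\widehat C+\lambda_n)^{-1}\widehat\pi_Y\big\rangle,\qquad \nu_n^+=\sum_i\beta_i^+\delta_{(x_i,y_i)},$$
where $t^\pm=\max(\pm t,0)$.

As in Proposition 2 of [3], let $\mathcal H_K\cong\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal Y}$ be the vector-valued RKHS with kernel $k_{\mathcal X}I$. Define
$$\widehat\mu_{\nu,\eta}=\arg\min_{\mu\in\mathcal H_K}\int\|\psi(y)-\mu(x)\|^2d\nu+\eta\|\mu\|^2,\qquad \mathcal E^\pi[\mu]=\int\|\psi(y)-\mu(x)\|^2dp^\pi .$$
The posterior estimator of [3] is $\widehat\mu_{\nu_n^+,\eta_n}$. If $k_{\mathcal X}$ is universal, then $\mathcal E^\pi[\mu]-\inf_{\mathcal H_K}\mathcal E^\pi=\mathbb E_{p^\pi}\|\mu(X)-\mu^\pi(X)\|^2$.

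We call $(\lambda_n)$ *admissible* if $\lambda_n\to0$ and $n\lambda_n^2\to\infty$.

### 2.3 The Lebesgue function

The equivalent kernel of ridge regression (cf. [8]) and its Lebesgue function are
$$R_\lambda(y,y')=\langle\psi(y),(C+\lambda)^{-1}\psi(y')\rangle,\qquad \Lambda_\lambda(y)=\int|R_\lambda(y,y')|\,P(dy').$$
As an operator on $L^2(P)$, $R_\lambda=T(T+\lambda)^{-1}$, where $T$ is the integral operator of $k_{\mathcal Y}$. Full support makes $C$ injective, and universality makes $T$ injective. Hence $C(C+\lambda)^{-1}$ and $R_\lambda$ converge strongly to the identity as $\lambda\to0$.

## 3 Thresholding on general latent spaces

### 3.1 A necessary and sufficient condition

Consider the condition
$$\sup_n\sup_y\Lambda_{\lambda_n}(y)<\infty\qquad\text{and}\qquad\Lambda_{\lambda_n}(y)\to1\ \text{ for every }y.\tag{L}$$

**Theorem 1** (Proof in Appendix). *Let $(\lambda_n)$ be admissible.*

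*(i) Suppose (L) holds. For every prior, every Feller likelihood and every estimate with $\|\widehat\pi_Y-\pi_Y\|=o_p(\sqrt{\lambda_n})$, we have $\varrho(\nu_n^+,p^\pi)\to0$ in probability. If $\eta_n\to0$ sufficiently slowly, then*
$$\mathcal E^\pi[\widehat\mu_{\nu_n^+,\eta_n}]-\inf_{\mathcal H_K}\mathcal E^\pi\to0\quad\text{in probability}.$$

*(ii) Suppose (L) fails. There are priors $\pi\neq\pi'$ and a subsequence along which, for every Feller likelihood and with the exact input $\widehat\pi_Y=\pi_Y$,*
$$\nu_n^+\Big/\sum_i\beta_i^+\to p^{\pi'}\quad\text{weakly in probability}.$$
*If $k_{\mathcal X}$ is universal, the joint embedding is therefore inconsistent, with or without normalization. If in addition $\mathcal X$ is finite and $p(x\mid y)>0$ everywhere, then along this subsequence $\widehat\mu_{\nu_n^+,\eta_n}(x)\to\mu^{\pi'}(x)\ne\mu^\pi(x)$ in probability, for every $x$ and every sequence $\eta_n\to0$.*

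Part (i) implies consistency of the joint embedding and of the weighted loss at each $\mu\in\mathcal H_K$. Any consistent $\widehat\pi_Y$ qualifies when $\lambda_n$ decreases slowly enough.

If $P(\{y\})>0$, then $R_\lambda(y,\cdot)\to\mathbf 1_{\{y\}}/P(\{y\})$ in $L^2(P)$, so $\Lambda_\lambda(y)\to1$. Thus (L) always holds on a finite space. This recovers Theorems 3 and 5 of [3] for the estimator above, without their RKHS membership hypotheses.

The next result shows that the latent space itself is never an obstruction.

**Theorem 2** (Proof in Appendix). *For every compact metric space $\mathcal Y$ and every $P$ of full support, there is a continuous universal kernel for which (L) holds along every sequence $\lambda_n\to0$. The same kernel works for every sampling distribution whose density with respect to $P$ is bounded above and away from zero.*

### 3.2 Stationary kernels

The kernel in Theorem 2 is built from $P$, whereas practice favors stationary kernels. We study these in two settings.

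- *Periodic:* $\mathcal Y=\mathbb T^d$, and $P$ has a density bounded above and away from zero.
- *Euclidean:* $\mathcal Y\subset\mathbb R^d$, and $P$ dominates a positive multiple of Lebesgue measure on some cube. The kernel is the restriction of a stationary kernel with a radial, nonincreasing spectral density.

**Theorem 3** (Proof in Appendix). *In the periodic setting, a stationary universal kernel satisfying (L) for all admissible sequences exists if and only if $d\le2$. For $d\le2$ one may take Fourier coefficients proportional to*
$$(1+|\xi|^2)^{-1}\log^{-2}(e+|\xi|^2).$$
*For $d\ge3$, in either setting, every such stationary kernel violates (L) along some admissible sequence, which can be chosen to decrease arbitrarily slowly.*

For the two most common families, the schedule is irrelevant. The Matérn kernel of Sobolev order $s>d/2$ has spectral density proportional to $(1+|\omega|^2)^{-s}$.

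**Theorem 4** (Proof in Appendix). *In the Euclidean setting, let $d\ge1$ and let $\lambda_n\to0$ be arbitrary. The Gaussian kernel violates (L). The Matérn kernel satisfies (L) if and only if $s\le1$, which forces $d=1$.*

The idea behind both results is the second-order saturation of positive approximation operators, which goes back to Korovkin [9]. We show that a nearly positive smoother must reproduce all frequencies up to $\lambda^{-1/2+o(1)}$. A bounded kernel can reproduce only $O(1/\lambda)$ orthogonal frequencies, and these two facts conflict when $d>2$.

## 4 Thresholding inside the ridge equation

The rule of [3] solves $\frac1n\sum_ig(y_i)\psi(y_i)+\lambda g=\widehat\pi_Y$ and thresholds afterwards. For an input $v\in\mathcal H_{\mathcal Y}$, consider instead
$$\frac1n\sum_ig(y_i)^+\psi(y_i)+\lambda g=v,\qquad w_i=\frac{g(y_i)^+}{n},\qquad\nu_n^v=\sum_iw_i\delta_{(x_i,y_i)}.\tag{1}$$
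With $g=(v-\sum_iw_i\psi(y_i))/\lambda$, these are the optimality conditions of the strictly convex program
$$\min_{w\ge0}\ G(w),\qquad G(w)=\Big\|\sum_iw_i\psi(y_i)-v\Big\|^2+n\lambda\|w\|^2 .\tag{2}$$
So (1) has a unique solution.

The program is a variant of kernel mean matching [10] and kernel optimal matching [11], whose consistency theory assumes overlap. What we add is a guarantee for all priors at once.

**Theorem 5** (Proof in Appendix). *Let $k_{\mathcal Y}$ be any continuous universal kernel, let $(\lambda_n)$ be admissible, and let $e_n\to0$ at any speed. For every Feller likelihood,*
$$\sup_\pi\ \sup_{\|v-\pi_Y\|\le e_n}\varrho(\nu_n^v,p^\pi)\to0\quad\text{in probability}.$$
*Moreover, there is a sequence $\eta_n^0\to0$ such that, with probability tending to one, for all these $\pi,v$ and all $\eta\ge\eta_n^0$,*
$$\mathcal E^\pi[\widehat\mu_{\nu_n^v,\eta}]\le\inf_{\mu\in\mathcal H_K}\big\{\mathcal E^\pi[\mu]+2\eta\|\mu\|^2\big\}+\eta .$$

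The posterior estimator is therefore consistent for every prior. Since the suprema are inside the probability, the bounds also cover priors computed from the same sample.

**Theorem 6** (Proof in Appendix). *Let $\mathcal Y=[0,1]^d$, let $P$ have a density bounded away from zero, and let $k_{\mathcal Y}$ be Matérn of order $s=\tau+d/2$ with $0<\tau<1$. Assume $\|\bar F\|_{\mathcal H_{\mathcal Y}}\le\Gamma\|F\|$ for all $F\in\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal Y}$. Take $\lambda=1/n$ and $v$ independent of the sample. Then*
$$\mathbb E\|b_{\nu_n^v}-b_{p^\pi}\|^2\le c\big(\mathbb E\|v-\pi_Y\|^2+n^{-2\tau/(2\tau+d)}\big),$$
*with $c$ independent of $\pi$ and $n$. For large enough $\Gamma$, no estimator improves the order of the second term uniformly over this class, even when $|\mathcal X|=2$ and $\pi$ is known.*

## 5 Conclusions

Condition (L) is the exact replacement for the finite-space assumption of [3]. It can be met on every compact metric space, but the Gaussian kernel and most Matérn kernels violate it. For those kernels, rule (1) restores consistency. Our inconsistency results concern fixed kernels and admissible schedules. The rate in Theorem 6 concerns the joint embedding, and we make no claim about optimal rates for the posterior.

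## A Appendix

### A.1 Proof of Theorem 1

Write $r_n^\pi=(C+\lambda_n)^{-1}\pi_Y=\int R_{\lambda_n}(\cdot,y)\,\pi(dy)$ and $c_n^\pi=\int(r_n^\pi)^+dP$.

**Lemma 1.** *Let $\lambda_n\to0$. Then $\liminf c_n^\pi\ge1$, and $\|r_n^\pi\|_1\le4c_n^\pi$ for large $n$. If $\|r_n^\pi\|_1$ is bounded, then $r_n^\pi P\to\pi$ weakly.*

*Proof.* For $g\in\mathcal H_{\mathcal Y}$,
$$\int g\,r_n^\pi\,dP=\langle g,C(C+\lambda_n)^{-1}\pi_Y\rangle\to\int g\,d\pi .$$
The last claim follows by universality. Choosing $g$ with $\|g-1\|_\infty\le\epsilon<1$ gives
$$1-\epsilon-o(1)\le(1+\epsilon)c_n^\pi-(1-\epsilon)\int(r_n^\pi)^-dP .$$
Let $\epsilon\to0$ for the first claim, and take $\epsilon=1/2$ for the second. ∎

In particular, $\liminf_n\Lambda_{\lambda_n}(y)\ge1$ always holds.

**Lemma 2.** *Let $(\lambda_n)$ be admissible and $\|\widehat\pi_Y-\pi_Y\|=o_p(\sqrt{\lambda_n})$. For every continuous $F$,*
$$\int F\,d\nu_n^+-\int\bar F\,(r_n^\pi)^+dP\to0\quad\text{in probability}.$$

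*Proof.* Put $\lambda=\lambda_n$, $r=r_n^\pi$ and $\widehat r=(\widehat C+\lambda)^{-1}\widehat\pi_Y$. The inequality $\sqrt t/(t+\lambda)\le1/(2\sqrt\lambda)$ gives $\|r\|_2^2\le1/(4\lambda)$. Hence $\mathbb E\|(C-\widehat C)r\|^2\le1/(4n\lambda)$. Since
$$\widehat r-r=(\widehat C+\lambda)^{-1}\big[\widehat\pi_Y-\pi_Y+(C-\widehat C)r\big],$$
the same inequality gives
$$\frac1n\sum_i|\widehat r(y_i)-r(y_i)|\le\|\widehat C^{1/2}(\widehat r-r)\|=o_p(1)+O_p\Big(\frac1{\lambda\sqrt n}\Big)=o_p(1).$$
So $\int Fd\nu_n^+=\frac1n\sum_ir(y_i)^+F(x_i,y_i)+o_p(1)$. This average has the stated mean and variance at most $\|F\|_\infty^2/(4n\lambda)\to0$. ∎

**Lemma 3.** *For a finite positive measure $\nu$, let $S_\nu=\int\phi\otimes\phi\,d\nu$ and $\Delta=\max(\|S_\nu-S_{p^\pi}\|,\|b_\nu-b_{p^\pi}\|)$. If $\eta\ge2\Delta$, then*
$$\mathcal E^\pi[\widehat\mu_{\nu,\eta}]\le\inf_\mu\{\mathcal E^\pi[\mu]+2\eta\|\mu\|^2\}+\eta .$$

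*Proof.* Up to a constant in $\mu$, the loss under $\nu$ is $J_\nu(\mu)=\langle\mu,(S_\nu\otimes I)\mu\rangle-2\langle\mu,b_\nu\rangle$. We have
$$|J_\nu(\mu)-J_{p^\pi}(\mu)|\le\Delta(\|\mu\|^2+2\|\mu\|)\le\eta\|\mu\|^2+\eta/2 .$$
Therefore, for $\widehat\mu=\widehat\mu_{\nu,\eta}$ and any $\mu$,
$$J_{p^\pi}(\widehat\mu)\le J_\nu(\widehat\mu)+\eta\|\widehat\mu\|^2+\tfrac\eta2\le J_\nu(\mu)+\eta\|\mu\|^2+\tfrac\eta2\le J_{p^\pi}(\mu)+2\eta\|\mu\|^2+\eta .\qquad∎$$

*Proof of (i).* By dominated convergence, $\|r_n^\pi\|_1\le\int\Lambda_{\lambda_n}d\pi\to1$. Lemma 1 gives $r_n^\pi P\to\pi$, so $\int r_n^\pi dP\to1$ and the negative mass vanishes. Thus $(r_n^\pi)^+P\to\pi$. Since $\bar F$ is continuous, Lemma 2 yields $\nu_n^+\to p^\pi$ in probability.

It follows that $\Delta\to0$ in probability. Choose $\eta_n^0\to0$ with $\Pr(2\Delta\le\eta_n^0)\to1$. Lemma 3 gives the claim for every $\eta_n\to0$ with $\eta_n\ge\eta_n^0$.

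*Proof of (ii).* Let $\sigma_n^\pi=(r_n^\pi)^+P/c_n^\pi$, which is defined for large $n$. We first show that if $\sigma_n^\pi\to\pi$ for every prior, then (L) holds. Note that $r_n^P=R_{\lambda_n}1\to1$ in $L^2(P)$.

**Step 1: boundedness.** Suppose $c_n^\pi\to\infty$ along a subsequence. Then $\pi\ne P$. For $\tilde\pi=(\pi+P)/2$,
$$\|2(r_n^{\tilde\pi})^+-(r_n^\pi)^+\|_1\le\|r_n^P\|_1\le1 .$$
So $\sigma_n^{\tilde\pi}\to\pi\neq\tilde\pi$ along that subsequence, a contradiction. By Lemma 1, $\sup_n\|r_n^\pi\|_1<\infty$ for every prior, and hence for every finite signed measure. The map $\pi\mapsto r_n^\pi$ from measures to $L^1(P)$ has norm $\sup_y\Lambda_{\lambda_n}(y)$. The Banach–Steinhaus theorem gives the first half of (L).

**Step 2: the limit.** Atoms of $P$ were handled after Theorem 1, so fix $y$ with $P(\{y\})=0$. Put $r_n=r_n^{\delta_y}$, and pass to any subsequence on which $c_n^{\delta_y}$ converges, say to $c\in[1,\infty)$. Then $r_n^+P\to c\delta_y$ and $r_nP\to\delta_y$, so $|r_n|P\to(2c-1)\delta_y$.

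Since $P(\{y\})=0$, this forces $r_n\to0$ in $P$-measure. By bounded convergence, $(r_n+1)^+-r_n^+\to1$ in $L^1(P)$. For $\tilde\pi=(\delta_y+P)/2$ we obtain
$$\sigma_n^{\tilde\pi}\to\frac{c\,\delta_y+P}{c+1}.$$
This equals $\tilde\pi$ only if $c=1$. Hence $\Lambda_{\lambda_n}(y)\to1$.

**Step 3: inconsistency.** If (L) fails, there is therefore a prior with $\sigma_n^\pi\not\to\pi$. By compactness, $\sigma_n^\pi\to\pi'\ne\pi$ along a subsequence. Apply Lemma 2 to $F$ and to $1$, and use $\liminf c_n^\pi\ge1$. The normalized measures then converge to $p^{\pi'}$ in probability.

If $k_{\mathcal X}$ is universal, so is the product kernel. Convergence of embeddings of positive measures then implies weak convergence, because a test function close to $1$ bounds their masses. Consistency of either joint embedding would thus force $p^{\pi'}=p^\pi$, which is false.

Now let $\mathcal X$ be finite. Let $W_x$ be the normalized weight of the observations with $x_i=x$, and let $u_x$ be the weighted mean of their $\psi(y_i)$. Along the subsequence, $W_x\to p^{\pi'}(X=x)>0$ and $u_x\to\mu^{\pi'}(x)$ in probability. The estimator minimizes
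$$\sum_xW_x\|\mu(x)-u_x\|^2+\frac{\eta_n}{\sum_i\beta_i^+}\|\mu\|^2 .$$
The function $x\mapsto u_x$ has bounded $\mathcal H_K$ norm, so the minimum tends to zero. Thus $\widehat\mu(x)\to\mu^{\pi'}(x)$. As $p(x\mid\cdot)>0$, distinct priors have distinct posteriors at $x$, and universality separates their embeddings. ∎

### A.2 Proof of Theorem 2

For a finite-dimensional $V\subset C(\mathcal Y)$, let $E_V$ denote both the $L^2(P)$-orthogonal projection onto $V$ and its continuous integral kernel. Its norm on $C(\mathcal Y)$ is $\|E_V\|=\sup_y\int|E_V(y,y')|\,P(dy')$. The next construction is related to the peaked partitions of unity of [12], but here the projections must be orthogonal.

**Lemma 4.** *For every such $V$ and every $\epsilon>0$, there is a finite-dimensional $W$ with $V\subset W\subset C(\mathcal Y)$ and $\|E_W\|\le1+\epsilon$.*

*Proof.* Fix $0<\rho<1/2$. Partition $\mathcal Y$ into finitely many Borel sets $A_a$ of diameter at most $\rho$ and positive measure, for example the Voronoi cells of a finite net. Choose compact sets $K_a\subset A_a$ with $P(\mathcal Y\setminus\bigcup_aK_a)\le\rho\min_aP(K_a)$. Let $(\varphi_a)$ be a continuous partition of unity subordinate to the open cover
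$$\{y:\operatorname{dist}(y,A_a)<\rho\}\setminus\bigcup_{b\ne a}K_b .$$
Then $\varphi_a=1$ on $K_a$. The matrix $H_{ab}=\int\varphi_a\varphi_b\,dP/\int\varphi_a\,dP$ is therefore stochastic with diagonal at least $1-\rho$. So $\|H-I\|_{\infty\to\infty}\le2\rho$.

Let $U=\operatorname{span}(\varphi_a)$ and $t_a=\int f\varphi_a\,dP/\int\varphi_a\,dP$. Then $E_Uf=\sum_a(H^{-1}t)_a\varphi_a$, and
$$\Big\|E_Uf-\sum_at_a\varphi_a\Big\|_\infty\le\frac{2\rho}{1-2\rho}\|f\|_\infty .$$
As $\rho\to0$, it follows that $\|E_U\|\le1+o(1)$ and that $E_Uf\to f$ uniformly for each continuous $f$.

Put $V'=E_UV$. The image of an orthonormal basis of $V$ converges uniformly to that basis, and its Gram matrix tends to $I$. Hence $\|E_{V'}-E_V\|\to0$. The space $U\ominus V'$ is orthogonal to $V$, because $\langle u,f\rangle=\langle u,E_Uf\rangle$ for $u\in U$. So $W=V\oplus(U\ominus V')$ satisfies $E_W=E_V+E_U-E_{V'}$. Take $\rho$ small. ∎

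**Lemma 5.** *The property $\limsup_{\lambda\to0}\sup_y\Lambda_\lambda(y)\le1$ is preserved when $P$ is replaced by a probability measure $qP$ with $0<m\le q\le M$.*

*Proof.* Let $r$ be the equivalent kernel at $y$ under $qP$. Its defining equation can be written as
$$(MC+\lambda)r=\psi(y)+\int(M-q)\,r\,\psi\,dP .$$
Put $\bar\Lambda=\max(1,\sup_y\Lambda_{\lambda/M}(y))$, computed under $P$. Let $a=\int|r|\,dP$ and $b=\int|r|q\,dP$. Solving the equation for $Mr$ and taking $L^1(P)$ norms gives $Ma\le\bar\Lambda(1+Ma-b)$. Hence
$$b\le1+(\bar\Lambda-1)Ma\le1+(\bar\Lambda-1)(M/m)\,b .$$
Since $\bar\Lambda\to1$, we get $b\le1+o(1)$ uniformly in $y$. ∎

*Proof of the theorem.* Apply Lemma 4 repeatedly, adding one member of a dense sequence in $C(\mathcal Y)$ at each step. This gives nested spaces with dense union whose projections satisfy $\|E_j\|\le1+2^{-j}$. Put $E_0=0$ and
$$k_{\mathcal Y}=\sum_{j\ge1}a_j(E_j-E_{j-1}).$$
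Here $a_j>0$ decreases to zero so fast that the series converges absolutely and uniformly and is bounded by one. This kernel is continuous and positive definite. Its RKHS contains all the nested spaces, so it is universal.

With $m_j=a_j/(a_j+\lambda)$, summation by parts gives $R_\lambda=\sum_j(m_j-m_{j+1})E_j$. The coefficients are nonnegative, so
$$\sup_y\Lambda_\lambda(y)\le1+\sum_j2^{-j}(1-m_{j+1})\to1\qquad(\lambda\to0).$$
Lemmas 1 and 5 finish the proof. ∎

### A.3 Proofs of Theorems 3 and 4

Let $\mathbf H$ be the complexified RKHS on all of $\mathbb T^d$ or $\mathbb R^d$. Let $e_\xi(y)=e^{i\xi\cdot y}$, with frequencies $\xi$ in $\mathbb Z^d$ or $\mathbb R^d$ respectively. Define
$$Q_\lambda(f)=\langle f,(I-R_\lambda)f\rangle_{L^2(P)}=\min_{g\in\mathbf H}\big\{\|f-g\|_2^2+\lambda\|g\|_{\mathbf H}^2\big\},\qquad N(\lambda)=\iint R_\lambda^-\,dP\,dP .$$
As $\lambda\to0$, $Q_\lambda\to0$ uniformly on compact subsets of $C(\mathcal Y)$. Also $2N(\lambda)=\int\Lambda_\lambda\,dP-\int R_\lambda1\,dP$, so
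$$\text{(L) implies }N(\lambda_n)\to0.\tag{3}$$

In the Euclidean setting, translate $\mathcal Y$ so that $P$ dominates a multiple of Lebesgue measure on $2B$, where $B$ is a cube centered at zero. Fix $t\in(0,1)$ with $t\mathcal Y\subset B$. Since the spectral density $a$ is nonincreasing,
$$\|g(t\,\cdot)\|_{\mathbf H}^2=t^{-d}\int\frac{|\hat g(u)|^2}{a(tu)}\,du\le t^{-d}\|g\|_{\mathbf H}^2.\tag{4}$$
In the periodic setting, take $B=2B=\mathcal Y$ and $t=1$. In both settings, fix a smooth probability density $\kappa$ supported in $B$.

**Lemma 6.** *There is $\theta\in(0,1)$ with the following properties for all $\lambda>0$.*

*(a) If $Q_\lambda(e_\xi)\le\theta$, there is $g_\xi=e_\xi\chi\in\mathbf H$ with $\|g_\xi\|_{\mathbf H}^2\le1/\lambda$ and $|\chi-1|,|\nabla\chi|,\|\nabla^2\chi\|\le1/4$ on $B$.*

*(b) If $Q_\lambda(e_\xi)\le\theta$ whenever $|\xi|_\infty\le L$, then $L^d\le c/\lambda$, where $c$ depends only on $B$.*

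*Proof.* (a) Let $g$ attain $Q_\lambda(e_\xi)$, and set $g_\xi=g*(\kappa e_\xi)$. Translations are isometries of $\mathbf H$, so $\|g_\xi\|_{\mathbf H}^2\le\|g\|_{\mathbf H}^2\le1/\lambda$. We have $g_\xi=e_\xi\chi$ with $\chi-1=\kappa*(ge_{-\xi}-1)$. On $B$, this function and its first two derivatives are bounded by a constant times $\|g-e_\xi\|_{L^2(2B)}$. That is $O(\sqrt\theta)$, uniformly in $\xi$ and $\lambda$. Choose $\theta$ small.

(b) Let $\xi$ range over the lattice of Fourier frequencies of $B$, and put $u_\xi=|B|^{-1}\int_Be_\xi(y)\psi(y)\,dy$. Bessel's inequality gives $\sum_\xi\|u_\xi\|^2\le1$. For $|\xi|_\infty\le L$, part (a) gives $|\langle g_\xi,u_\xi\rangle|\ge3/4$, so $\|u_\xi\|^2\ge9\lambda/16$. Counting lattice points proves the claim. ∎

Let $\mathcal K$ be the compact set of $1$-Lipschitz functions $\chi:\mathcal Y\to\mathbb C$ with $|\chi-1|\le1/2$. Say that $\xi$ has *cost at most $A$* if some $g\in\mathbf H$ with $\|g\|_{\mathbf H}^2\le A$ equals $e_\xi\chi$ on $\mathcal Y$, with $\chi\in\mathcal K$.

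**Lemma 7.** *If $\zeta$ is a sum of $M$ frequencies, each of cost at most $A$, then*
$$Q_\lambda(e_\zeta)\le M^2\big(8\lambda A+74N(\lambda)+o(1)\big)\qquad(\lambda\to0).$$
*The $o(1)$ term does not depend on $M$, $A$ or the frequencies.*

*Proof.* By symmetry of $R_\lambda$,
$$Q_\lambda(f)=\int|f|^2(1-R_\lambda1)\,dP+\frac12\iint|f(y)-f(y')|^2R_\lambda(y,y')\,dP\,dP .$$
Let $D(f)$ be the second term with $R_\lambda^+$ in place of $R_\lambda$. Then
$$|Q_\lambda(f)-D(f)|\le\gamma\|f\|_\infty^2,\qquad\gamma=\|1-R_\lambda1\|_1+2N(\lambda).$$
If $g=e_\xi\chi$ on $\mathcal Y$ with $\chi\in\mathcal K$, then
$$\tfrac12|e_\xi(y)-e_\xi(y')|\le|g(y)-g(y')|+|\chi(y)-\chi(y')| .$$
Since $Q_\lambda(g)\le\lambda\|g\|_{\mathbf H}^2$ and $|g|=|\chi|\le3/2$ on $\mathcal Y$,
$$D(e_\xi)\le8D(g)+8D(\chi)\le8\lambda A+8\sup_{\mathcal K}Q_\lambda+36\gamma .$$
For functions of modulus one, Minkowski's inequality gives $D(ff')^{1/2}\le D(f)^{1/2}+D(f')^{1/2}$. Thus $D(e_\zeta)$ is at most $M^2$ times the last bound. Finally, $Q_\lambda(e_\zeta)\le D(e_\zeta)+\gamma$. ∎

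*Proof of Theorem 3, necessity.* Suppose $N(\lambda)\to0$ as $\lambda\to0$. Say that $L$ is *resolved at $\lambda$* if $Q_\lambda(e_\xi)\le\theta$ for all $|\xi|_\infty\le L$. In the periodic setting we use only integer $L$. Fix an integer $M\ge2/t$ and put $\alpha=\theta t^d/(16M^2)$.

Let $L$ be resolved at $\lambda$. By Lemma 6(a) and (4), the function $g_{\xi/t}(t\,\cdot)$ shows that every $|\xi|_\infty\le tL$ has cost at most $t^{-d}/\lambda$. Every frequency with $|\zeta|_\infty\le tML$ is a sum of $M$ such frequencies. Lemma 7 gives
$$Q_{\alpha\lambda}(e_\zeta)\le\theta/2+M^2\big(74N(\alpha\lambda)+o(1)\big)\le\theta$$
for all $\lambda\le\lambda_*$, where $\lambda_*$ depends on $M$ but not on $L$. So $tML$ is resolved at $\alpha\lambda$.

Decrease $\lambda_*$ until $1$ is resolved at $\lambda_*$. By induction, $(tM)^j$ is resolved at $\alpha^j\lambda_*$. Lemma 6(b) gives $(tM)^{jd}\le c\,\alpha^{-j}/\lambda_*$ for every $j$, and hence
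$$(tM)^d\le16M^2/(\theta t^d).$$
As $M$ can be arbitrarily large, $d\le2$.

For $d\ge3$, $N$ therefore stays bounded away from zero along some sequence tending to zero. Repeating its terms gives admissible sequences that decrease as slowly as desired. By (3), (L) fails along them.

*Proof of Theorem 3, sufficiency.* Let $d\le2$ and $q(\xi)=(1+|\xi|^2)\log^2(e+|\xi|^2)$. The coefficients $1/q(\xi)$ are positive and summable, so they define a continuous universal kernel. Its normalization only rescales $\lambda$. By Lemmas 1 and 5, it suffices to prove $\sup_y\Lambda_\lambda(y)\le1+o(1)$ for uniform $P$.

In that case $R_\lambda$ is the convolution with multiplier $1/(1+\lambda q)$. Define $h\to0$ by $\lambda=h^2/\log^2(h^{-2})$, and put
$$q_h(u)=\lambda q(u/h)=(h^2+|u|^2)\Big(1+\frac{\log(eh^2+|u|^2)}{\log h^{-2}}\Big)^2,\qquad m_h=\frac1{1+q_h}.$$
Periodization and scaling give $\Lambda_\lambda(y)\le\|\mathcal F^{-1}m_h\|_{L^1(\mathbb R^d)}$, where $\mathcal F$ is the Fourier transform.

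For $u\ne0$, $m_h$ and its first two derivatives converge to those of $m_0(u)=1/(1+|u|^2)$. For $j=1,2$, the bound $|\nabla^jq|\le c\,q/(1+|\xi|)^j$ yields
$$|\nabla^jm_h(u)|\le\frac{c'\,q_h(u)}{(1+q_h(u))^2\,(h+|u|)^j}.$$
For small $h$, we have $q_h\le4(h+|u|)^2$ when $|u|\le1$, and $q_h\ge|u|^2$ when $|u|\ge1$. So $m_h$ and its first two derivatives are dominated by a multiple of $(1+|u|^2)^{-1}$, which lies in $L^2(\mathbb R^d)$. Thus $m_h\to m_0$ in the Sobolev space $H^2(\mathbb R^d)$.

By Cauchy–Schwarz and Plancherel, $\mathcal F^{-1}m_h\to\mathcal F^{-1}m_0$ in $L^1$. The limit is a probability density, because $m_0(u)=\int_0^\infty e^{-z}e^{-z|u|^2}dz$. ∎

*Proof of Theorem 4.* The function $\xi\mapsto Q_\lambda(e_\xi)$ is continuous, and by Lemma 6(b) it exceeds $\theta$ somewhere. For small $\lambda$, let $\zeta=\zeta_\lambda$ have least Euclidean norm subject to $Q_\lambda(e_\zeta)\ge\theta$. Then
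$$Q_\lambda(e_\zeta)=\theta,\qquad Q_\lambda(e_\xi)\le\theta\ \text{ for }|\xi|\le|\zeta|,\qquad|\zeta|\to\infty\ \text{ as }\lambda\to0 .$$
By (3), the negative claims follow once we show $\liminf_{\lambda\to0}N(\lambda)>0$.

**Gaussian kernel.** Here $|u|^2a(u)/a(tu)$ is bounded. As in (4), the map $g\mapsto\partial_v[g(t\,\cdot)]$ is then bounded on $\mathbf H$, uniformly over unit vectors $v$. Fix an integer $M\ge1/t$, and put $\xi=\zeta/M$ and $v=\xi/|\xi|$. With $g_{\xi/t}=e_{\xi/t}\chi$ from Lemma 6(a),
$$\frac{\partial_v[g_{\xi/t}(t\,\cdot)](y)}{i|\xi|}=e_\xi(y)\Big(\chi(ty)+\frac{t\,(\partial_v\chi)(ty)}{i|\xi|}\Big).$$
The factor in parentheses lies in $\mathcal K$ once $|\xi|\ge1$. So $\xi$ has cost $O(1/(\lambda|\xi|^2))=o(1/\lambda)$. Lemma 7 gives $\theta\le M^2(74N(\lambda)+o(1))$, as required.

**Matérn kernel with $s>1$.** Here $\mathbf H=H^s(\mathbb R^d)$. Lemma 6(a) and Sobolev duality give
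$$\tfrac34\le\Big|\int\kappa\,g_\zeta\,e_{-\zeta}\Big|\le\|g_\zeta\|_{H^s}\|\kappa e_\zeta\|_{H^{-s}}\le c\,\lambda^{-1/2}|\zeta|^{-s}.$$
Thus $\lambda|\zeta|^{2s}$ is bounded. Multiplying $e_\xi$ by a fixed smooth cutoff equal to one on $\mathcal Y$ shows that every $\xi$ has cost $O(1+|\xi|^{2s})$. Lemma 7 with $\xi=\zeta/M$ gives
$$\theta\le c'M^{2-2s}+M^2\big(74N(\lambda)+o(1)\big),$$
with $c'$ independent of $M$. Choose $M$ so that the first term is at most $\theta/2$.

**Matérn kernel with $s\le1$.** Now $d=1$, and we use the standard contraction argument for Dirichlet forms [13]. For $s=1$, the squared norm is proportional to $\int(g^2+g'^2)$. For $s<1$,
$$(1+\omega^2)^s=1+c_s\int_0^\infty(1-e^{-z\omega^2})e^{-z}z^{-1-s}dz,\qquad c_s>0 .$$
So the squared norm is a positive combination of $\int g^2$ and the integrals $\int(g(y+h)-g(y))^2dy$, $h\in\mathbb R$.

In both cases, clipping a real function $g$ to $[0,1]$ does not increase its norm. For $0\le f\le1$, the unique minimizer defining $Q_\lambda(f)$ therefore takes values in $[0,1]$. On $\mathcal Y$ this minimizer is $R_\lambda f$. Hence $R_\lambda(y,y')\ge0$ and $\Lambda_\lambda\le1$, and Lemma 1 gives (L). ∎

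### A.4 Proofs of Theorems 5 and 6

*Proof of Theorem 5.* All bounds below are uniform in $\pi$ and $v$.

**Step 1: the latent marginal.** Fix $\epsilon>0$. Partition $\mathcal Y$ into finitely many sets $A_a$ of positive measure on which $\psi$ oscillates by at most $\epsilon$. Let $n_a$ count the $y_i$ in $A_a$. Almost surely $n_a/n\to P(A_a)>0$. The weights $w_i^0=\pi(A_a)/n_a$ for $y_i\in A_a$ are then feasible in (2) for large $n$, so
$$G(w)\le G(w^0)\le(\epsilon+e_n)^2+\frac{n\lambda_n}{\min_an_a}\to\epsilon^2 .$$
As $\epsilon$ is arbitrary, $\|\sum_iw_i\psi(y_i)-\pi_Y\|\to0$ almost surely. Testing against a function in $\mathcal H_{\mathcal Y}$ that is at least $1/2$ bounds $\sum_iw_i$. Universality then gives $\sum_iw_if(y_i)-\int f\,d\pi\to0$ for each $f\in C(\mathcal Y)$.

**Step 2: the observation noise.** Fix a continuous $F$. The variables $z_i=F(x_i,y_i)-\bar F(y_i)$ are centered given $y_i$ and bounded by $2\|F\|_\infty$. Since $G(w)\le G(0)=\|v\|^2$, the solution of (1) satisfies $\|g\|\le(1+e_n)/\lambda_n$. Thus
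$$\Big|\sum_iw_iz_i\Big|\le\frac{1+e_n}{\lambda_n}Z_n,\qquad Z_n=\sup_{\|f\|_{\mathcal H_{\mathcal Y}}\le1}\Big|\frac1n\sum_if(y_i)^+z_i\Big| .$$
The contraction inequality [14, Theorem 4.12] states that applying $1$-Lipschitz maps vanishing at zero to the coordinates at most doubles the expected absolute supremum of a Rademacher process. Together with symmetrization, it gives
$$\mathbb EZ_n\le8\|F\|_\infty\,\mathbb E\Big\|\frac1n\sum_i\varepsilon_i\psi(y_i)\Big\|\le\frac{8\|F\|_\infty}{\sqrt n},$$
where the $\varepsilon_i$ are independent signs. Admissibility gives $Z_n/\lambda_n\to0$ in probability.

**Step 3: conclusion.** Apply both steps to each $F_j$, taking $f=\bar F_j$ in Step 1. This proves uniform convergence in $\varrho$. The maps $\nu\mapsto S_\nu$ and $\nu\mapsto b_\nu$ are continuous, and the probability measures form a compact set. So $\sup_{\pi,v}\Delta\to0$ in probability, and Lemma 3 gives the second claim. ∎

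*Proof of Theorem 6.* Given $v$ and the $y_i$, the weights are fixed and the $x_i$ are independent. The conditional variance of $b_{\nu_n^v}$ is at most $\|w\|^2$. Its conditional bias has norm
$$\sup_{\|F\|\le1}\Big\langle\bar F,\sum_iw_i\psi(y_i)-\pi_Y\Big\rangle\le\Gamma\Big\|\sum_iw_i\psi(y_i)-\pi_Y\Big\| .$$
Since $n\lambda=1$, the risk is at most $(2\Gamma^2+1)\,\mathbb EG(w)+2\Gamma^2\,\mathbb E\|v-\pi_Y\|^2$.

For $0<h\le1$, define
$$q(y')=\int\frac{\mathbf 1\{|y'-y|\le h\}}{P(\{z:|z-y|\le h\})}\,\pi(dy).$$
Then $\int q\,dP=1$ and $\|q\|_2^2\le\|q\|_\infty=O(h^{-d})$. The Sobolev embedding gives $\|\psi(y)-\psi(y')\|=O(|y-y'|^\tau)$, so $\|\int q\psi\,dP-\pi_Y\|=O(h^\tau)$. Comparing with the weights $q(y_i)/n$ yields
$$\mathbb EG(w)\le c\Big(\mathbb E\|v-\pi_Y\|^2+h^{2\tau}+\frac1{nh^d}\Big).$$
Take $h=n^{-1/(2\tau+d)}$.

For the lower bound, let $\mathcal X=\{0,1\}$ with $k_{\mathcal X}(x,x')=\mathbf 1\{x=x'\}$. Let $P$ be uniform and $\pi=\delta_{y_0}$. Fix a smooth compactly supported $\varphi$ with $0\le\varphi\le1/4=\varphi(0)$. With the same $h$, compare
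$$p_0(1\mid y)=\tfrac12,\qquad p_1(1\mid y)=\tfrac12+h^\tau\varphi\big((y-y_0)/h\big).$$
Both have bounded norm in the Banach algebra $H^s([0,1]^d)$, so both lie in the class for a fixed large $\Gamma$. The Kullback–Leibler divergence between the two sample laws is $O(nh^{2\tau+d})=O(1)$. The two joint embeddings are at distance a constant multiple of $h^\tau$. Le Cam's two-point bound gives a risk of at least $c\,h^{2\tau}$ for every estimator. ∎
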